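# Modes of the Zero-Inflated Logistic Regression Model with Shared Design: Mirror Solutions, an Exact Count, and a Sharp Probability Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** When both components of a zero-inflated logistic regression model use the same covariates, the expected log-likelihood has exactly two global maximizers, which are related by exchanging the components. This paper asks whether they are its only modes. First, we show that, with two or more continuous covariates and weak effects, they generically are not. A second pair of local maximizers lies near an explicit mirror image of the true parameter, whatever the covariate distribution and the prevalence, and its slopes can have the wrong signs. We then prove that for Gaussian covariates there are exactly four modes in any large fixed ball, whereas other distributions give exponentially many in the dimension. For a single covariate, the answer depends on the event probability. For every bounded design with at least four points and effects of any size, a local maximizer is global if its fitted probabilities lie between $(2-\sqrt2)/4$ and $(4+2\sqrt3)/9$. Finally, we prove that neither endpoint can be improved.

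## 1 Introduction

Zero-inflated logistic regression describes binary data in which some zeros are structural, for instance because an event occurred but was never recorded (Hall, 2000; Diop et al., 2011). The probability of a positive response is a product of two logistic functions. If both factors contain the same covariates, their coefficient vectors can be exchanged without changing the likelihood.

Furmańczyk et al. (2023) and Tomo, Eguchi and Yoneoka (2026) proved that this exchange is the only failure of identifiability. Hence the expected log-likelihood has exactly two global maximizers. Tomo et al. (2026) also observed two posterior clusters in simulations, and they proposed a relabeling rule that chooses between a computed solution and its exchanged copy.

However, optimization algorithms return local maximizers, and relabeling helps only if the returned solution is one of the two global ones. It is therefore natural to ask whether the expected log-likelihood is really bimodal. To our knowledge, this question has not been studied.

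The analogous question has been examined for Gaussian mixtures. Jin et al. (2016) found spurious local maxima with three components. For two components, Xu et al. (2018) showed that the EM algorithm can be trapped when unequal weights are held fixed, and that estimating the weights removes the trap. The model considered here has two components, and all of its parameters are estimated.

This paper makes four contributions. First, we find an approximate second symmetry of the model, the mirror map, and prove that it creates spurious modes when there are at least two continuous covariates with weak effects. Second, we count the modes exactly for Gaussian covariates and show that the count can be exponential for other covariates. Third, for one covariate, we find a range of fitted probabilities that contains no spurious mode, regardless of the design and the true parameter. Fourth, we prove that this range is sharp.

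Section 2 defines the model and the mirror map. Section 3 treats two or more covariates, and Section 4 treats one covariate. Section 5 discusses the results and their limitations, and Section 6 concludes. All proofs are in Appendix A.

## 2 Shared-Design Model

### 2.1 Model Definition

Let $x=(1,\tilde x^\top)^\top\in\mathbb R^d$ be the covariate vector, and assume throughout that all its moments are finite. Let $\theta=(\beta,\gamma)\in\mathbb R^d\times\mathbb R^d$, with intercepts $\beta_0,\gamma_0$ and slopes $\beta_{-0},\gamma_{-0}$. With $F(\mu)=1/(1+e^{-\mu})$, the probability of $y=1$ is
$$\pi_\theta(\tilde x)=F(\beta^\top x)F(\gamma^\top x).$$
We assume that the true probability $\pi^*$ belongs to the model. The expected log-likelihood is
$$\mathcal L(\theta)=\mathbb E\left[\pi^*\log\pi_\theta+(1-\pi^*)\log(1-\pi_\theta)\right].$$
A *mode* is a local maximizer on $\mathbb R^{2d}$. It is *spurious* if it is not a global maximizer, and *non-degenerate* if its Hessian is negative definite.

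Define
$$\rho_\theta=\frac{\pi^*-\pi_\theta}{1-\pi_\theta},\qquad q_1=1-F(\beta^\top x),\qquad q_2=1-F(\gamma^\top x).$$
If $\log\pi_\theta$ has derivative $S$ along a path of parameters, then $\mathcal L$ has derivative $\mathbb E[\rho_\theta S]$. Thus $\theta$ is stationary if and only if
$$\mathbb E[\rho_\theta S]=0\quad\text{for all } S\in\mathcal T_\theta:=\{f_1q_1+f_2q_2: f_1,f_2\text{ affine in }\tilde x\}.\tag{1}$$

### 2.2 Prior Work on the Global Maximizers

Split $\tilde x$ into a continuous part $\tilde x^{(1)}$ and a possibly empty discrete part $\tilde x^{(2)}$, and split all slope vectors accordingly. We use the support condition of Tomo et al. (2026).

**(C)** There is a set $\mathcal S$ of values of $\tilde x^{(2)}$, each of positive probability, whose affine hull is the whole space and for each of which the conditional support of $\tilde x^{(1)}$ has nonempty interior.

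Their Corollary 3.3 states the following. If (C) holds and the true vectors $\beta_{-0}^{(1)}$, $\gamma_{-0}^{(1)}$, $\beta_{-0}^{(1)}+\gamma_{-0}^{(1)}$ are pairwise distinct, then the true parameter and its exchange are the only global maximizers of $\mathcal L$. In particular, for such a parameter, the function $\pi_\theta$ determines $\theta$ up to exchange. We call this the *identifiability theorem*. Furmańczyk et al. (2023) proved an earlier version for covariates ranging over the whole space, together with the consistency of some sequence of local maximizers. Neither result restricts the other local maximizers.

### 2.3 The Mirror Map

Let $a=e^{-\beta_0}$, $b=e^{-\gamma_0}$, $U=\beta_{-0}/(1+a)$ and $V=\gamma_{-0}/(1+b)$. Define
$$\kappa=\log\pi_\theta(0),\qquad v=aU+bV,\qquad l=\beta_0-\gamma_0,\qquad \xi=\sqrt{\frac{ab}{a+b}}\,(U-V).$$
The pair $(\kappa,l)\in(-\infty,0)\times\mathbb R$ determines the intercepts. For fixed intercepts, $(v,\xi)$ is an invertible linear function of the slopes. Hence $(\kappa,v,l,\xi)$ are smooth global coordinates.

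The quantity $\lambda=1/(a+b)$ is a function of $(\kappa,l)$ and satisfies
$$e^{-\kappa}-1=\frac1\lambda+\frac{1}{4\lambda^2\cosh^2(l/2)}.$$
It is therefore even in $l$, and
$$l\,\partial_l\lambda<0\ \text{ for } l\neq0,\qquad \partial_l^2\lambda<0\ \text{ at } l=0.\tag{2}$$
Since $aUU^\top+bVV^\top=\lambda vv^\top+\xi\xi^\top$, Taylor's formula gives
$$\log\pi_\theta(\tilde x)=\kappa+v^\top\tilde x-\tfrac12\tilde x^\top(\lambda vv^\top+\xi\xi^\top)\tilde x+O\big(|\beta_{-0}^\top\tilde x|^3+|\gamma_{-0}^\top\tilde x|^3\big).\tag{3}$$
Exchanging the components reverses the signs of $l$ and $\xi$ together. The quadratic polynomial in (3) is also unchanged when only one sign is reversed.

**Definition 2.1 (Mirror image).** The mirror image $\theta^\circ$ of $\theta$ has coordinates $(\kappa,v,l,-\xi)$. It has the same intercepts as $\theta$, and its slopes are
$$\beta^\circ_{-0}=2\lambda(1+a)v-\beta_{-0},\qquad \gamma^\circ_{-0}=2\lambda(1+b)v-\gamma_{-0}.$$

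To describe weak effects, fix a base parameter $\theta^*=(\beta^*,\gamma^*)$ with coordinates $(\kappa^*,v^*,l^*,\xi^*)$. Let $\theta^*_\delta$ be obtained by multiplying its slopes by $\delta>0$, and let $\mathcal L_\delta$ be the expected log-likelihood when $\theta^*_\delta$ is true. Equivalently, one may keep the true parameter fixed and multiply the covariates by $\delta$.

## 3 Two or More Covariates

### 3.1 Existence of Mirror Modes

We first show that the approximate symmetry produces actual modes.

**Theorem 3.1.** *Suppose that (C) holds, that $\beta_0^*\neq\gamma_0^*$, and that $\beta_{-0}^{*(1)}$ and $\gamma_{-0}^{*(1)}$ are linearly independent. Then, for all sufficiently small $\delta$, the function $\mathcal L_\delta$ has a non-degenerate spurious mode $\theta^\dagger_\delta$. It differs from the mirror image of $\theta^*_\delta$ by $O(\delta)$ in the intercepts and by $O(\delta^2)$ in the slopes, and*
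$$0<\mathcal L_\delta(\theta^*_\delta)-\mathcal L_\delta(\theta^\dagger_\delta)=O(\delta^6).$$

The proof is in Appendix A.2. Its starting point is that a weak-signal likelihood matches the terms of an expansion one order at a time. This idea is borrowed from work on Gaussian mixtures and orbit recovery (Katsevich and Bandeira, 2023; Fan et al., 2023).

As an illustration, take the base parameter from the experiments of Tomo et al. (2026):

| | Intercept | Slope 1 | Slope 2 | Slope 3 | Slope 4 |
|---|---|---|---|---|---|
| $\beta^*$ | 0.5 | 1.00 | 0.50 | 0.50 | 0.25 |
| $\beta^{*\circ}$ | 0.5 | −0.09 | −0.36 | 0.58 | 0.45 |
| $\gamma^*$ | 1.7 | −1.00 | −1.00 | 0.50 | 0.50 |
| $\gamma^{*\circ}$ | 1.7 | 1.67 | 1.10 | 0.30 | 0.01 |

For small $\delta$, the spurious mode has nearly correct intercepts, but the first two slopes have the wrong signs in both components. A sign flip can therefore occur at a mode of the correctly specified model. Relabeling does not repair the solution, because its exchanged copy is also spurious.

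### 3.2 The Number of Modes

We next show that, for Gaussian covariates, the two symmetries account for all the modes.

**Theorem 3.2.** *Let $\tilde x\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. Suppose that $\beta_0^*\ne\gamma_0^*$, that $\beta^*_{-0}$ and $\gamma^*_{-0}$ are linearly independent, and that $v^{*\top}\Sigma\xi^*\neq0$. Let $\Theta$ be a closed ball about the origin with radius greater than $\|(\beta_0^*,\gamma_0^*)\|$. Then, for all sufficiently small $\delta$, the function $\mathcal L_\delta$ has exactly four modes in $\Theta$, namely $\theta^*_\delta$, $\theta^\dagger_\delta$ and their exchanges. All four are non-degenerate. At every other stationary point in $\Theta$, the Hessian has a positive eigenvalue.*

**Corollary 3.3.** *Fix such a $\delta$. Almost surely, for all large $n$, the log-likelihood of $n$ independent observations has exactly four modes in $\Theta$. The same holds for the posterior density under any smooth positive prior density.*

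Both proofs are in Appendix A.3. For $d\ge3$, the assumptions exclude only a null set of base parameters. The Gaussian assumption, in contrast, cannot simply be dropped.

**Proposition 3.4.** *For every $d\geq3$, there are a base parameter and a covariate distribution with a smooth positive density such that $\mathcal L_\delta$ has at least $2^{d-1}$ non-degenerate modes for all sufficiently small $\delta$. These modes stay bounded as $\delta\to0$.*

The proof is in Appendix A.2.

## 4 One Covariate

When $d=2$, the slopes are linearly dependent, and Theorem 3.1 does not apply. In this section we write $z$ for the scalar covariate and define
$$I=(p_-,p_+),\qquad p_-=\frac{2-\sqrt2}{4}\approx0.146,\qquad p_+=\frac{4+2\sqrt3}{9}\approx0.829.$$

### 4.1 A Range without Spurious Modes

We begin with a property of the response curves that involves no covariate distribution.

**Proposition 4.1.** *If $\pi_\theta(z_i)=\pi_{\theta'}(z_i)\in I$ at four distinct points $z_1,\dots,z_4$, then $\pi_\theta\equiv\pi_{\theta'}$.*

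The proof is in Appendix A.4. This property leads to the following theorem, which places no restriction on the size of the effects.

**Theorem 4.2.** *Suppose that the support of $z$ is bounded and has at least four points, and let $\mathcal X$ be its convex hull. Let the true parameter be arbitrary. If $\theta$ is a mode of $\mathcal L$ and $\pi_\theta(z)\in I$ for all $z\in\mathcal X$, then $\pi_\theta\equiv\pi^*$.*

**Corollary 4.3.** *Under the same support condition, suppose that $\pi_{\theta^*}(0)\in I$, and let $\Theta$ be compact. Then, for all sufficiently small $\delta$, the function $\mathcal L_\delta$ has no spurious mode in $\Theta$.*

Both proofs are in Appendix A.5. The hypothesis of Theorem 4.2 concerns only the fitted curve, so it can be checked without knowing the truth. Comparing the sign changes of a residual with those of a tangent space is a classical technique in nonlinear approximation (Braess, 1986). The work here lies in finding the range on which this model has the required zero counts.

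### 4.2 Sharpness of the Range

**Theorem 4.4.** *For every $p\in(0,p_-)\cup(p_+,1)$, there is a base parameter with $\pi_{\theta^*}(0)=p$ that has the following property. For every distribution of $z$ with at least six support points, and all sufficiently small $\delta$, the function $\mathcal L_\delta$ has at least six non-degenerate modes, of which only two are global. Their response curves converge to the constant $p$, uniformly on bounded sets, as $\delta\to0$.*

The proof is in Appendix A.6. Consequently, for each bounded design with at least six points, $I$ is the largest open subset of $(0,1)$ for which Theorem 4.2 holds.

## 5 Discussion

Identifiability up to exchange does not make the likelihood bimodal. With linearly independent slopes, the quadratic polynomial in (3) leaves four isolated candidates, and the cubic terms that select the correct pair are too small to remove the other two modes. Estimating the intercepts does not help, because a path from $l^*$ to $-l^*$ must change $\lambda$. With one covariate, the cubic term is needed to isolate the candidates, and their number depends on the prevalence.

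These results suggest a simple addition to the fitting procedure. After a mode is found, the optimizer can be restarted at its mirror image, and the two likelihood values can be compared before relabeling. This comparison may need a large sample. The Kullback–Leibler divergence between $\theta^*_\delta$ and its mirror image is $O(\delta^6)$ per observation, so no method can distinguish them when $n\delta^6\to0$.

There are three main limitations. First, we give no explicit upper bound on the admissible $\delta$, and it may be small. In particular, the theorems do not contradict the bimodal plots of Tomo et al. (2026), which correspond to $\delta=1$. Second, the exact count concerns a fixed bounded set and does not exclude modes that diverge as $\delta\to0$. Third, Theorem 4.2 is a population result, and sampling noise may create other modes. Determining the effect size at which the mirror modes disappear is a natural next problem.

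## 6 Concluding Remarks

The expected log-likelihood of the shared-design model can have more modes than exchange symmetry requires. With two or more continuous covariates and weak effects, a mirror pair is generically present, and for Gaussian covariates it completes the list of modes in a fixed bounded region. With one covariate, no spurious mode has all its fitted probabilities between $(2-\sqrt2)/4$ and $(4+2\sqrt3)/9$, and both constants are sharp.

## Appendix A: Proofs

### A.1 Two Preliminary Lemmas

**Lemma A.1.** *Let a true parameter $\theta'$ and a candidate $\theta$ depend smoothly on a scalar $\epsilon$ and further variables $\nu$. Suppose that $\pi_{\theta'}\equiv p$ at $\epsilon=0$ and that, for some $k\ge1$ and each $\tilde x$,*
$$\log\pi_\theta-\log\pi_{\theta'}=\epsilon^kP_\nu(\tilde x)+O(\epsilon^{k+1}).$$
*Then $\epsilon^{-2k}\{\mathcal L(\theta')-\mathcal L(\theta)\}$ extends to a smooth function of $(\epsilon,\nu)$. Its value at $\epsilon=0$ is $\frac{p}{2(1-p)}\mathbb E[P_\nu^2]$.*

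*Proof.* As functions of the two linear predictors $\mu_1,\mu_2$, both $\log\pi$ and
$$\log(1-\pi)=\log\pi+\log(e^{-\mu_1}+e^{-\mu_2}+e^{-\mu_1-\mu_2})$$
have bounded derivatives of every positive order. Since all moments of $x$ are finite, we may differentiate under the expectation any number of times. The integrand of $\mathcal L(\theta')-\mathcal L(\theta)$ is a Bernoulli Kullback–Leibler divergence. Its Taylor series in $\epsilon$ begins with $\epsilon^{2k}pP_\nu^2/\{2(1-p)\}$. Taylor's formula with integral remainder gives the claim. ∎

**Lemma A.2.** *Suppose that $\pi^*\equiv p$. Suppose also that either $d=2$ and the support has at least three points, or $\tilde x$ is standard Gaussian. Then every stationary point has zero slopes and satisfies $\pi_\theta\equiv p$.*

*Proof.* Let $d=2$, and suppose that the slopes are not both zero. Then $\log\pi_\theta$ is strictly concave, so $\rho_\theta$ has at most two real zeros. Choose $S\in\mathcal T_\theta$ as follows.

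- If $\rho_\theta$ does not change sign, take $S=q_1$.
- If it changes sign only at $z_1$, take $S=(z-z_1)q_1$.
- If it changes sign at $z_1$ and $z_2$, then the slopes have opposite signs, so $r=q_1/q_2$ is strictly monotone. Take $S=(z-z_1)\{q_1-r(z_2)q_2\}$.

In each case $\rho_\theta S$ has a constant strict sign outside at most two points, which contradicts (1). Hence the slopes vanish, and (1) gives $\pi_\theta\equiv p$.

In the Gaussian case, let $\partial_1,\partial_2$ denote derivatives in the two linear predictors. Stein's identity gives
$$0=\mathbb E[\rho_\theta q_1\tilde x]=\mathbb E[\partial_1(\rho_\theta q_1)]\,\beta_{-0}+\mathbb E[q_1\partial_2\rho_\theta]\,\gamma_{-0}.$$
The last coefficient is negative, because $\rho_\theta=1-(1-p)/(1-\pi_\theta)$. Thus both slopes are multiples of one unit vector $e$, and the first case applies to $z=e^\top\tilde x$. ∎

### A.2 Proofs of Theorem 3.1 and Proposition 3.4

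Give the true parameter and the candidate the respective coordinates
$$(\kappa^*,\ \epsilon\tau v^*,\ l^*,\ \epsilon\tau\xi^*),\qquad(\kappa^*+\epsilon^2u_0,\ \epsilon\tau v^*+\epsilon^2u,\ l,\ \epsilon\zeta).\tag{4}$$
The true parameter is then $\theta^*_\delta$ with $\delta=\epsilon\tau$. By (3) and Lemma A.1,
$$\Phi=\epsilon^{-4}\{\mathcal L_\delta(\theta^*_\delta)-\mathcal L_\delta(\theta)\}$$
is smooth in $(\epsilon,\tau,u_0,u,l,\zeta)$. At $\epsilon=0$, it is a fixed positive multiple of
$$Q=\mathbb E\big[(u_0+u^\top\tilde x-\tfrac12\tilde x^\top R\tilde x)^2\big],\qquad R=\zeta\zeta^\top-T,\tag{5}$$
where
$$T=\tau^2\{\xi^*\xi^{*\top}+(\lambda^*-\lambda)v^*v^{*\top}\},\qquad\lambda=\lambda(\kappa^*,l),\quad\lambda^*=\lambda(\kappa^*,l^*).$$

*Proof of Theorem 3.1.* Set $\tau=1$ and $\epsilon=\delta$. The function $Q$ vanishes at the four distinct points
$$(u_0,u,l,\zeta)=(0,0,\pm l^*,\pm\xi^*).\tag{6}$$
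By (2), $\partial_l\lambda\ne0$ there. To show that the Hessian of $Q$ is positive definite at these points, it therefore suffices to show that
$$c_0+c_1^\top\tilde x+c_2(v^{*\top}\tilde x)^2+(\xi^{*\top}\tilde x)(w^\top\tilde x)=0\quad\text{almost surely}$$
forces $c_0,c_1,c_2,w$ to vanish.

Fix $\tilde x^{(2)}=\eta\in\mathcal S$. By (C), the left-hand side is the zero polynomial in $\tilde x^{(1)}$. The vectors $v^{*(1)}$ and $\xi^{*(1)}$ are linearly independent. Evaluating the quadratic part at a vector orthogonal to $\xi^{*(1)}$ but not to $v^{*(1)}$ gives $c_2=0$, and then $w^{(1)}=0$. The linear part gives
$$c_1^{(1)}+(w^{(2)\top}\eta)\,\xi^{*(1)}=0\quad\text{for all }\eta\in\mathcal S.$$
Since $\mathcal S$ spans affinely, $c_1^{(1)}=0$ and $w^{(2)}=0$. The constant part then gives $c_0=0$ and $c_1^{(2)}=0$.

By the implicit function theorem, each point in (6) has a fixed neighborhood on which, for small $\delta$, the function $\Phi$ has a positive definite Hessian and exactly one stationary point. That point lies within $O(\delta)$ of the center. Let $\theta^\dagger_\delta$ be the one near $(0,0,l^*,-\xi^*)$. The stated distances follow from (4).

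This mode is neither $\theta^*_\delta$ nor its exchange, so it is spurious by the identifiability theorem. The value of $\mathcal L_\delta$ there is at least its value at the exact mirror image. By (3) and Lemma A.1 with $k=3$, the latter is $\mathcal L_\delta(\theta^*_\delta)-O(\delta^6)$. ∎

*Proof of Proposition 3.4.* Choose $\theta^*$ so that $l^*\neq0$, all entries of $\xi^*$ are non-zero, and $(v_1^*,v_2^*)$ and $(\xi_1^*,\xi_2^*)$ are linearly independent. Set $\tau=1$.

First let $\tilde x$ be uniform on $\{0,\pm e_1,\dots,\pm e_{d-1},e_1+e_2\}$. Then $Q=0$ if and only if $u_0$, $u$, $R_{12}$ and all $R_{ii}$ vanish. This holds at the $2^{d-1}$ points with $u_0=0$, $u=0$ and
$$l=\pm l^*,\qquad(\zeta_1,\zeta_2)=\pm(\xi^*_1,\xi^*_2),\qquad\zeta_i=\pm\xi_i^*\quad(i\ge3).$$
The Hessian is positive definite at each of them. Indeed, a null direction has $\dot u_0=0$ and $\dot u=0$. The leading $2\times2$ block of $\dot R$ forces $\dot l=\dot\zeta_1=\dot\zeta_2=0$, as in the previous proof, and the remaining diagonal entries force $\dot\zeta_i=0$.

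The function $Q$ depends on the distribution only through its moments up to order four. Hence these non-degenerate local minima persist when a sufficiently small independent Gaussian vector is added to $\tilde x$. For the resulting distribution, apply the implicit function theorem to $\Phi$. ∎

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* After a linear change of covariates, $\Sigma$ is the identity. Let $\delta_j\to0$, and let $\theta_j\in\Theta$ be a stationary point of $\mathcal L_{\delta_j}$ with negative semidefinite Hessian. It suffices to show that, along a subsequence, $\theta_j$ is one of the four modes constructed in Appendix A.2.

**Step 1. Localization.** Pass to a convergent subsequence. Its limit is stationary for the constant true probability $e^{\kappa^*}$. By Lemma A.2,
$$\epsilon_j:=\max\{\delta_j,\|\beta_{j,-0}\|,\|\gamma_{j,-0}\|\}\to0.$$
Let
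$$\Delta_j=\log\pi_{\theta_j}-\log\pi_{\theta^*_{\delta_j}},\qquad f_j=\kappa_j-\kappa^*+(v_j-\delta_jv^*)^\top\tilde x.$$
Since $(\log F)''$ is bounded, $|\Delta_j-f_j|\le C\epsilon_j^2\|\tilde x\|^2$.

By the mean value theorem, $\rho_{\theta_j}q_1=-\omega_j\Delta_j$, where $\omega_j=\bar\pi_jq_1/(1-\pi_{\theta_j})$ and $\bar\pi_j$ lies between the two probabilities. We have $0<\omega_j\le1$, and $\omega_j$ converges pointwise to a positive constant. Apply (1) with $S=f_jq_1$. Writing $\|f_j\|$ for the norm of the coefficient vector, we obtain
$$0=\mathbb E[\omega_j\Delta_jf_j]\ge c\|f_j\|^2-C'\epsilon_j^2\|f_j\|$$
for large $j$, with $c>0$. Thus $\|f_j\|=O(\epsilon_j^2)$.

**Step 2. Passage to the limit.** Use (4) with $\epsilon=\epsilon_j$ and $\tau=\delta_j/\epsilon_j\in(0,1]$. By Step 1, all the variables are bounded, so we may assume that they converge. Since $\Phi$ is smooth, the limit is a stationary point of $Q$ with positive semidefinite Hessian.

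For a standard Gaussian vector,
$$Q=(u_0-\tfrac12\operatorname{tr}R)^2+\|u\|^2+\tfrac12\|R\|_F^2.$$
Hence $u=0$ and $u_0=\frac12\operatorname{tr}R$. Moreover, $(l,\zeta)$ is a stationary point of
$$h(l,\zeta)=\|\zeta\zeta^\top-T\|_F^2$$
with positive semidefinite Hessian. In particular, $T\zeta=\|\zeta\|^2\zeta$.

If $\tau=0$, then $T=0$ and $\zeta=0$. Both $\delta_j$ and the slopes of $\theta_j$ would then be $o(\epsilon_j)$, contrary to the definition of $\epsilon_j$. Therefore $\tau>0$.

**Step 3. The limiting problem.** The quadratic form of $T$ is positive at a vector orthogonal to $v^*$ but not to $\xi^*$. The Hessian of $h$ in $\zeta$ at $\zeta=0$ is $-4T$, so $\zeta\ne0$.

Suppose that $\lambda\ne\lambda^*$. Then $T$ has rank two, and its range is the plane spanned by $v^*$ and $\xi^*$. One non-zero eigenvalue is $\|\zeta\|^2$. By Sylvester's law of inertia, the other one, $\mu$, has the sign of $\lambda^*-\lambda$. Thus $R=-\mu ee^\top$, where $e$ is a unit vector in this plane orthogonal to $\zeta$.

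Since $v^{*\top}\xi^*\neq0$, the vector $v^*$ is not an eigenvector of $T$. Hence $e^\top v^*\ne0$, and
$$\partial_\lambda h=2\tau^2v^{*\top}Rv^*$$
is non-zero, with the sign of $\lambda-\lambda^*$. Stationarity in $l$ and (2) now force $l=0$. At that point $\lambda>\lambda^*$, so
$$\partial_l^2h=(\partial_\lambda h)(\partial_l^2\lambda)<0,$$
which is a contradiction.

Therefore $\lambda=\lambda^*$. It follows that $l=\pm l^*$, $\zeta=\pm\tau\xi^*$, $R=0$ and $u_0=0$. In the coordinates (4) with $\epsilon=\delta_j$, the points $\theta_j$ thus converge to one of the points (6). The local uniqueness established in Appendix A.2 completes the proof. ∎

*Proof of Corollary 3.3.* By the uniform strong law of large numbers, the log-likelihood divided by $n$ converges to $\mathcal L_\delta$, together with its first two derivatives, uniformly on compact sets. Every limit point of its modes in $\Theta$ is stationary for $\mathcal L_\delta$ and has a negative semidefinite Hessian. It is therefore one of the four modes. Each of these is non-degenerate and interior to $\Theta$, so a small neighborhood of it eventually contains exactly one mode of the log-likelihood. Adding $n^{-1}$ times the log prior density does not affect the argument. ∎

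### A.4 Proof of Proposition 4.1

We use the standard fact that a non-zero function $\sum_jP_j(z)e^{c_jz}$, with polynomials $P_j$ and distinct real $c_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros, counted with multiplicity.

Write $s=\beta_1$, $t=\gamma_1$, $A=F(\beta_0+sz)$ and $B=F(\gamma_0+tz)$. In this subsection, $U=sA$ and $V=tB$ are functions of $z$. Call $\theta$ *admissible* if $(s,t)\ne(0,0)$ and $\beta\ne\gamma$. Define
$$r=\frac{q_1}{q_2},\qquad\phi=\frac{r'}{r}=V-U,\qquad W=\frac{3r''^2-2r'r'''}{r^2}=\phi^4-2\phi\phi''+3\phi'^2.$$
The Wronskian of $(q_1,zq_1,q_2,zq_2)$ is $q_2^4$ times that of $(1,z,r,zr)$, and hence equals $q_1^2q_2^2W$.

Substitute $U'=sU-U^2$, $U''=s^2U-3sU^2+2U^3$ and their analogues for $V$. The terms of degree four in $(U,V)$ cancel, leaving
$$W=(As^2-Bt^2)^2+2ABst(s-t)\{s-t-3(As-Bt)\}.\tag{7}$$
The constants $p_\pm$ come from the sign of this expression.

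**Lemma A.3.** *(i) Let $\theta$ be admissible, and let $p=\pi_\theta(z)$. If $p>p_-$, and if also $p<p_+$ when $st>0$, then $W(z)>0$.*

*(ii) For every $p\in(0,p_-)\cup(p_+,1)$, there is a parameter with $\pi_\theta(0)=p$ and $W(0)<0$.*

*Proof.* If $st=0$, then (i) is immediate from (7). Otherwise, (7) is homogeneous of degree four in $(s,t)$ for fixed $A,B$, so we may take $s=e^m$ and $t=\pm e^{-m}$. Put
$$A=\sqrt p\,e^{\alpha},\qquad B=\sqrt p\,e^{-\alpha},\qquad w=\alpha+2m,\qquad g=3\sqrt p.$$
Here $w\in\mathbb R$ and $|\alpha|<-\log\sqrt p$ vary independently, and
$$\frac W{4p}=\sinh^2w-1+g\cosh\alpha\pm\{\cosh(w-\alpha)-g\cosh w\}.\tag{8}$$

*Slopes of the same sign.* Suppose that $p<p_+$, that is, $g<1+\sqrt3$. If $w=0$, then (8) equals $(1+g)(\cosh\alpha-1)$. This vanishes only if $\beta=\gamma$.

If $w\neq0$, let $c=\cosh w>1$ and $N=2+gc-c^2$. Minimizing over all real $\alpha$ gives
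$$\frac W{4p}\ge\sqrt{g^2+2gc+1}-N.$$
This is positive if $N\le0$. If $N>0$, then $c(c-g)<2$, so $c-g<\sqrt3$. We also have $g-c<\sqrt3$. Therefore
$$g^2+2gc+1-N^2=(c^2-1)\{3-(g-c)^2\}>0,$$
and again $W>0$.

The quadratic part of (8) at $w=\alpha=0$ is
$$\tfrac12\{(3-g)w^2-2w\alpha+(1+g)\alpha^2\}.$$
It is indefinite when $g>1+\sqrt3$. This proves (ii) for $p>p_+$.

*Slopes of opposite signs.* Suppose that $p>p_-$, so that $g>1$. Then (8) equals
$$(\sinh^2w+g\cosh w-1)+\tfrac12\{(g-e^{-w})e^\alpha+(g-e^w)e^{-\alpha}\}.$$
This is positive if $e^{|w|}\le g$. Otherwise it is monotone in $\alpha$, and it suffices to check the endpoints, where $\{A,B\}=\{p,1\}$.

By symmetry and homogeneity, take $A=p=1/(1+o)$, $B=1$, $s=1+o$ and $t=1-y$, with $y>1$. By (7) and the arithmetic–geometric mean inequality,
$$W=y^4+3o^2-2o(o-1)y\ \ge\ 2oy(2\sqrt o+1-o),$$
with equality at $y=\sqrt o$. The right-hand side is positive exactly when $o<3+2\sqrt2$, that is, when $p>p_-$. This completes (i).

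If $p<p_-$, then $y=\sqrt o$ gives $W<0$. The inequality persists for $B$ slightly below one and $A=p/B$. This completes (ii). ∎

We next pass from the Wronskian to a zero count. We use the following theorem on conjugate points (Sherman, 1965; see also Coppel, 1971, Chapter 3). Consider a $k$-dimensional space of smooth functions whose Wronskian does not vanish on a compact interval. If a non-zero member has at least $k$ zeros there, counted with multiplicity, then some non-zero member has two distinct zeros there whose multiplicities sum to at least $k$.

**Lemma A.4.** *Let $\theta$ be admissible, and suppose that $\pi_\theta\in I$ at both endpoints of a compact interval $J$. Then every non-zero member of $\mathcal T_\theta$ has at most three zeros in $J$, counted with multiplicity. Moreover, the determinant of $(q_1,zq_1,q_2,zq_2)$ at any four increasing points of $J$ is positive.*

*Proof.* By log-concavity, $\pi_\theta>p_-$ on $J$. If $st>0$, monotonicity also gives $\pi_\theta<p_+$. Hence $W>0$ on $J$ by Lemma A.3. Consequently, $|r'|^{-1/2}$ has a positive second derivative wherever $r'\neq0$ in $J$.

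If $st\le0$ or $s=t$, then $\phi$ has no zero. In the remaining case, a reflection of $z$ and an exchange allow us to assume $s>t>0$. Then $e^{tz}\phi/(AB)=e^{tz}(t/A-s/B)$ has a negative derivative and takes both signs. Thus $r'$ has one simple zero $z_c$, at which $r$ is maximal. For $z\le z_c$, we have $tB\ge sA$, and hence $B>A$ and $r>1$.

Suppose that the zero count fails. Then some non-zero function $f_1r+f_2$ has distinct zeros $z_1,z_2\in J$ of total multiplicity at least four. Label them so that $z_1$ is a multiple zero. If $f_1,f_2$ are linearly dependent, the function has the form $f\cdot(c_1r+c_2)$ with $f$ affine, and it has at most three zeros. Hence $M=-f_2/f_1$ is a non-constant Möbius function, and $r-M$ has the same zeros. The derivative $M'$ has a constant sign, and $|M'|^{-1/2}$ is affine on every interval without a pole.

*Case 1: $r'$ has no zero on the closed segment between $z_1$ and $z_2$.* Since $r'(z_1)=M'(z_1)$, the two derivatives have the same sign. Since $r$ and $M$ agree at both endpoints, $M$ has no pole on the segment. By Rolle's theorem, $r'-M'$ has three zeros there, counted with multiplicity. So does $|r'|^{-1/2}-|M'|^{-1/2}$, which is impossible because its second derivative is positive.

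*Case 2: the segment contains $z_c$.* Now $r'(z_2)\neq M'(z_2)$, so $z_1$ is a zero of multiplicity at least three. Thus $|M'|^{-1/2}$ is tangent to the strictly convex function $|r'|^{-1/2}$ at $z_1$.

Move from $z_1$ toward $z_2$. Until a pole is met, $M$ increases faster than $r$ before $z_c$, and it keeps increasing while $r$ decreases after $z_c$. Since $M(z_2)=r(z_2)$, a pole must be crossed. Beyond it, $M$ increases from $-\infty$ and stays below $M(z_1)$. Therefore $0<r(z_2)<r(z_1)$, and $M$ has a zero $z_0$ strictly between $z_1$ and $z_2$.

The function $M$ is determined by its agreement with $r$ to second order at $z_1$. This gives
$$z_0-z_1=\frac{2\phi(z_1)}{\phi'(z_1)-\phi(z_1)^2}.\tag{9}$$
The left-hand side has the sign of $\phi(z_1)$, so $\phi'(z_1)>\phi(z_1)^2$.

If $z_2\le z_c<z_1$, then $r(z_1)>r(z_2)>1$. Hence $A<B$ and $U>V>0$ at $z_1$, and
$$\phi'=(1/B-1)V^2-(1/A-1)U^2<0$$
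there. This is a contradiction.

If $z_1<z_c\le z_2$, then at $z_1$ we have $\phi>0$ and $B^2>AB>p_->1/9$. Therefore
$$\phi'-\phi^2=t(1-2B)\phi-(s-t)U<t\phi/3,$$
and (9) gives $z_2-z_1>6/t$. The function $1/\pi_\theta-1$ is a sum of exponentials that decay at rate at least $t$, and it is less than $8$ at $z_1$. It is thus less than $8e^{-6}$ at $z_2$. This gives $\pi_\theta(z_2)>0.98>p_+$, which is again a contradiction.

Finally, divide the determinant by the Vandermonde determinant of the four points. The quotient extends continuously to $J^4$, and it does not vanish because of the zero count. When all four points coincide, it is a positive multiple of $W$. ∎

The last lemma counts the solutions of an interpolation problem. For a function $f$, let $\mathcal Ef$ denote either its values at four fixed increasing points or the vector $(f(0),f'(0),f''(0),f'''(0))$. In the first case, let $\Omega$ be the set of positive vectors whose logarithms are strictly convex on the four points. In the second case, let $\Omega$ be defined by $f(0)>0$ and $f(0)f''(0)>f'(0)^2$. Both sets are open and connected. Define
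$$\Psi(\theta)=\mathcal E(1/\pi_\theta-1).$$
If the slopes are not both zero, then $\Psi(\theta)\in\Omega$. The Jacobian of $\Psi$ has the sign of $\det\mathcal E(q_1,zq_1,q_2,zq_2)$.

**Lemma A.5.** *At every regular value of $\Psi$ in $\Omega$, the number of preimages with positive Jacobian exceeds the number with negative Jacobian by two.*

*Proof.* Let $X=ae^{-sz}$ and $Y=be^{-tz}$. For $0\le\tau\le1$, define $\Psi_\tau=\mathcal E(X+Y+\tau XY)$, so that $\Psi_1=\Psi$. We claim that $\theta_j$ has a convergent subsequence whenever $\Psi_{\tau_j}(\theta_j)$ converges in $\Omega$. We pass to subsequences freely.

In the first case, the values of $X$ at the two outer points converge. Either both limits are positive, so that $\beta_j$ converges, or $X$ tends to zero at both inner points and at least one outer point. The same holds for $Y$. If both functions degenerate, the limiting data are not positive. If only one does, three consecutive limiting values lie on one exponential, which contradicts strict log-convexity.

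In the second case, the data are the moments $m_0,\dots,m_3$ of the measure with masses $a,b,\tau ab$ at $-s,-t,-s-t$. The numbers $a,b$ converge, and at least one limit, say that of $a$, is positive. Then $s$ is bounded because $m_2$ is. If $b$ has a positive limit, $t$ is also bounded.

Suppose instead that $b\to0$. The contribution of the last two atoms to $m_0,m_1,m_2$ then tends to zero. This is clear if $t$ is bounded. If $|t|\to\infty$, it holds because both atoms escape in the same direction while $m_3$ stays bounded. Hence $m_0m_2=m_1^2$ in the limit, which is a contradiction. This proves the claim.

The Brouwer degree of $\Psi_\tau$ is therefore independent of $\tau$ and of the point of $\Omega$. We compute it for $\tau=0$ at $\mathcal E(e^z+e^{-z})$. A solution makes $X+Y-e^z-e^{-z}$ vanish four times, and hence identically. Thus there are exactly two solutions. Both have positive Jacobian, because $(e^z,ze^z,e^{-z},ze^{-z})$ has Wronskian $16$ and its non-zero combinations have at most three zeros. ∎

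*Proof of Proposition 4.1.* A non-constant response curve is strictly log-concave. Hence, if either curve is constant, both are, and they coincide.

Otherwise, let $\mathcal E$ be evaluation at the four points. Let $\Omega_I$ be the open subset of $\Omega$ on which all four probabilities lie in $I$. A preimage of a point of $\Omega_I$ either satisfies $\beta=\gamma$ and is a critical point, or is admissible and has positive Jacobian by Lemma A.4. By Lemma A.5, every regular value in $\Omega_I$ has exactly two preimages.

Suppose that the two curves differ. If $\theta$ and $\theta'$ are both admissible, then they and their exchanges are four preimages at which $\Psi$ is locally invertible. Nearby regular values, which exist by Sard's theorem, have at least four preimages. This is a contradiction.

If only $\theta'$ is admissible, perturb $\theta$ to an admissible point and match its image near $\theta'$ by the inverse function theorem. This gives the same contradiction. If neither is admissible, both curves are squares of logistic curves, and two values determine such a curve. ∎

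### A.5 Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Suppose that $\pi_\theta\not\equiv\pi^*$, and write $\rho=\rho_\theta$. By Proposition 4.1, $\rho$ has at most three zeros in $\mathcal X$, so it is non-zero with positive probability. Choose a compact interval $J$ that contains $\mathcal X$ in its interior and on which $\pi_\theta\in I$.

*Case 1: $\theta$ is admissible.* Take the points in the interior of $\mathcal X$ at which $\rho$ changes sign, and add points of $J\setminus\mathcal X$ until there are three. Some non-zero $S\in\mathcal T_\theta$ vanishes at these points. By Lemma A.4, they are its only zeros in $J$, and they are simple. Hence $\rho S$ has a constant strict sign on $\mathcal X$ outside the zeros of $\rho$. This contradicts (1).

*Case 2: $\beta=\gamma$ and the slope is non-zero.* For affine functions $f$ and $e$, add $-\epsilon f/2\pm\sqrt\epsilon\,e$ to the two linear predictors. The right derivative of $\log\pi_\theta$ at $\epsilon=0$ is $-A(1-A)(e^2+f/A)$. Every nonnegative quadratic polynomial $P$ is a sum of two squares. Since $\theta$ is a mode, it follows that
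$$\mathbb E[\rho A(1-A)G]\ge0\quad\text{whenever } G=P+f/A\text{ with }P\ge0.\tag{10}$$

Choose four distinct interior points $z_i$ of $J$, consisting of the sign changes of $\rho$ inside $\mathcal X$ and further points outside $\mathcal X$. At least one point is of the second kind. By placing it on the appropriate side of $\mathcal X$, we can arrange that $\rho(z)\prod_i(z-z_i)\le0$ on $\mathcal X$.

With $P$ now an arbitrary polynomial of degree at most two, the functions $G=P+f/A$ form the span of $1,z,z^2,e^{-sz},ze^{-sz}$. Choose a non-zero $G$ that vanishes at the four points. These are its only real zeros, and they are simple. The polynomial $P$ has degree two, since otherwise $G$ would have at most three zeros. Scale $G$ so that $P$ is monic. Then $G$ is positive at the end of the line where $e^{-sz}$ decays, so it has the sign of $\prod_i(z-z_i)$. The expectation in (10) is therefore negative.

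It remains to show that $P\ge0$. If not, then $P=e_1e_2$ for real affine functions $e_1,e_2$. Add $\epsilon e_1$ to the first linear predictor. The resulting parameter $\theta_\epsilon$ is admissible, and $\mathcal T_{\theta_\epsilon}$ contains
$$e_2\,\frac{q_2-q_1}{\epsilon}+fq_2,$$
which converges to $A(1-A)G$ as $\epsilon\to0$. For small $\epsilon$, this function changes sign four times in $J$, contrary to Lemma A.4. Hence $P\ge0$, and (10) is violated.

*Case 3: both slopes are zero.* By (1), $\mathbb E[\rho]=\mathbb E[\rho z]=0$. Thus $\rho$ changes sign at least twice in $\mathcal X$. Since $\pi^*$ is log-concave and $\pi_\theta$ is constant, there are exactly two sign changes $z_1<z_2$, with $\rho>0$ between them. Therefore
$$\mathbb E[\rho z^2]=\mathbb E[\rho\,(z-z_1)(z-z_2)]<0.$$
Keep the intercepts fixed, and set $v=0$ and $\xi=\sqrt\epsilon$. By (3), the right derivative of $\mathcal L$ along this path is $-\mathbb E[\rho z^2]/2>0$. Hence $\theta$ is not a mode. ∎

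*Proof of Corollary 4.3.* Otherwise there are $\delta_j\to0$ and spurious modes $\theta_j\in\Theta$ that converge. Their limit is stationary for the constant true probability $p=\pi_{\theta^*}(0)$. By Lemma A.2, $\pi_{\theta_j}\to p\in I$ uniformly on $\mathcal X$. This contradicts Theorem 4.2 for large $j$. ∎

### A.6 Proof of Theorem 4.4

Let $\mathcal E$ be the vector of derivatives at zero, so that the Jacobian of $\Psi$ has the sign of $W(0)$. By Lemma A.3(ii), $W(0)<0$ on a nonempty open subset of the hypersurface $\{\pi_\theta(0)=p\}$. The first coordinate of $\Psi$ has a non-zero gradient everywhere. Hence the critical points of the restriction of $\Psi$ to this hypersurface are exactly the critical points of $\Psi$ that lie on it.

Apply Sard's theorem to the restriction. We obtain $\theta^*$ such that $\pi_{\theta^*}(0)=p$, $W(0)<0$, and $\Psi(\theta^*)$ is a regular value. Both $\theta^*$ and its exchange have negative Jacobian. By Lemma A.5, there are at least four further preimages.

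Let $\bar\theta$ be any of these six points. Near $\bar\theta$, the Taylor coefficients $c_0,\dots,c_3$ of $\log\pi_\theta$ at zero are local coordinates. At $\bar\theta$, they equal the coefficients $c_j^*$ of $\theta^*$. Take the parameter near $\bar\theta$ with
$$c_j=c_j^*+\delta^{4-j}u_j\qquad(j=0,\dots,3),$$
and multiply its slopes by $\delta$. For the resulting candidate $\theta$,
$$\log\pi_\theta-\log\pi_{\theta^*_\delta}=\delta^4(u_0+u_1z+u_2z^2+u_3z^3+cz^4)+O(\delta^5),$$
where the constant $c$ depends only on $\bar\theta$ and $\theta^*$.

By Lemma A.1, $\delta^{-8}\{\mathcal L_\delta(\theta^*_\delta)-\mathcal L_\delta(\theta)\}$ is smooth in $(\delta,u)$. At $\delta=0$, it is a quadratic function of $u$ with positive definite Hessian, because the support has at least four points. The implicit function theorem gives a non-degenerate local minimum with bounded $u$ for all small $\delta$. We thus obtain six distinct non-degenerate modes, and their response curves converge to $p$ uniformly on bounded sets.

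Finally, a global maximizer $\theta$ satisfies $\pi_\theta=\pi_{\theta^*_\delta}$ on the support. The difference $1/\pi_\theta-1/\pi_{\theta^*_\delta}$ is a combination of at most six exponentials and has at least six zeros, so it vanishes identically. Since $W(0)<0$ at $\theta^*$, formula (7) shows that its slopes are non-zero and distinct. By the identifiability theorem, only $\theta^*_\delta$ and its exchange are global maximizers. ∎
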